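\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\par\smallskip\noindent}

\begin{document}

\begin{center}
{\Large\textbf{Weighted Gaussian Approximations for Fixed-Endpoint Increments
of the Uniform Empirical and Quantile Processes: A Proof by Rearrangement}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip\noindent\textbf{Abstract.} We give a short proof of Necir's weighted
approximations of the uniform empirical and quantile processes and of their
increments at a fixed point $t$, down to the scale $\lambda/n$. Cut the unit
interval into $n$ equal cells and sort them by their dyadic distance from
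$\{0,t,1\}$. This deterministic permutation turns the classical weighted
coupling into one that is also accurate at $t$, and the error estimate is a
geometric series. One argument serves both processes, and it widens the range
of the empirical exponent from $\nu<1/4$ to $\nu<1/2$. One clause of the
original theorem has to be corrected: we prove that a bridge which approximates
the empirical increments cannot also approximate the quantile process with an
exponent $\eta\geq1/4$. Every other assertion is obtained in full.

\section{Introduction}\label{Sec1}

\noindent Weighted approximations replace the empirical or quantile process by a
Brownian bridge, with an error that shrinks near the endpoints of the unit
interval. This feature has made them a standard tool in extreme-value
statistics. When the data are randomly censored, the uniform representation of
\cite{EnKo92} moves one of the relevant tails to an interior point, and the
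same accuracy is needed there as well.

\smallskip\noindent Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$.
Write $\mathbb U_n$ for the empirical distribution function of
$U_1,\ldots,U_n$, and $U_{1:n}\leq\cdots\leq U_{n:n}$ for their order
statistics, with $U_{0:n}:=0$. The empirical and quantile processes are
\[
\alpha_n(u):=\sqrt n\{\mathbb U_n(u)-u\},\qquad
\beta_n(u):=\sqrt n\{u-U_{\lceil nu\rceil:n}\},\qquad 0\leq u\leq1 .
\]
Increments ending at $t$ are denoted by $f(s;t):=f(t)-f(t-s)$.

\smallskip\noindent The weighted approximations of $\alpha_n$ and $\beta_n$
themselves are due to Cs\"org\H{o}, Cs\"org\H{o}, Horv\'ath and Mason
\cite{CsCsHM86} and to Mason and van Zwet \cite{MvZ87}. Increments over
intervals of length at least $c(\log n)/n$ were treated in \cite{SW1982} and in
\cite[Theorem~4.6.1]{CsCsHM86}. For empirical increments with a fixed endpoint,
the results of \cite{Alex87} reach the length $\lambda/n$, but give no rate. A
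rate on that scale cannot be read off from the classical bounds. At an interior
point their error is at best of order $n^{-1/2}\log n$, whereas an increment of
length $\lambda/n$ has order $n^{-1/2}$.

\smallskip\noindent Such rates were announced in \cite{Necir17} and are the
subject of \cite[Theorem~1]{Necir26}, the closest work to ours. Necir's proof
has two parts. For $\alpha_n$, it splits the sample at $t$, applies
\cite{CsCsHM86} to two subsamples of random size, couples the binomial count by
the Koml\'os--Major--Tusn\'ady theorem, and pastes the three Gaussian pieces
together. For $\beta_n$, it reverses a block of exponential spacings and
estimates the resulting discretization errors.

\smallskip\noindent We replace both parts by one observation. The laws of
$\alpha_n$, of $\beta_n$ and of the Brownian bridge do not change when their
increments over the cells $((k-1)/n,k/n]$ are permuted. A classical coupling is
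most accurate on the first cells, so we deal those cells out to the
neighbourhoods of $0$, $t$ and $1$, one dyadic scale at a time. The classical
theorem is then applied to the whole sample. There are no random sample sizes,
no binomial coupling, no pasting and no discretization errors.

\smallskip\noindent The use of symmetry is not new. The construction in
\cite{CsCsHM86} reverses a block of exponential variables, and \cite{Necir26}
uses rotation and reversal to move $t$ to an endpoint. Weighted approximations
for exchangeable processes were studied in \cite{EM92}, and summing over dyadic
blocks is a routine device in this subject. What we add is the interleaving of
scales, which lets a single permutation serve several points at once. The
result is as follows.

\begin{theorem}\label{Theo1}
Let $U_1,U_2,\ldots$ be i.i.d.\ uniform random variables on a probability space
$(\Omega_0,\mathcal A_0,\PP_0)$, and fix $t\in(0,1)$. The product of this space
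with the Lebesgue unit interval carries two sequences of standard Brownian
bridges, $\{B_n\}$ and $\{\widetilde B_n\}$, such that for all $\lambda>0$ and
$0\leq\nu<1/2$,
\begin{align}
\sup_{\lambda/n\leq u\leq1-\lambda/n}
\frac{n^{\nu}|\alpha_n(u)-B_n(u)|}{\{u(1-u)\}^{1/2-\nu}}&=\OP(1),\label{eo}\\
\sup_{\lambda/n\leq s<t}
\frac{n^{\nu}|\alpha_n(s;t)-B_n(s;t)|}{s^{1/2-\nu}}&=\OP(1),\label{ei}
\end{align}
and for all $\lambda>0$ and $0\leq\eta<1/2$,
\begin{align}
\sup_{\lambda/n\leq u\leq1-\lambda/n}
\frac{n^{\eta}|\beta_n(u)-\widetilde B_n(u)|}{\{u(1-u)\}^{1/2-\eta}}
&=\OP(1),\label{qo}\\
\sup_{\lambda/n\leq s<t}
\frac{n^{\eta}|\beta_n(s;t)-\widetilde B_n(s;t)|}{s^{1/2-\eta}}
&=\OP(1).\label{qi}
\end{align}
In addition, \eqref{qo} holds with $B_n$ in place of $\widetilde B_n$ when
$\eta<1/4$, and \eqref{eo} holds with $\widetilde B_n$ in place of $B_n$ when
$\nu<1/4$. Neither sequence depends on $\lambda$, $\nu$ or $\eta$.
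\end{theorem}

\noindent The second sequence cannot be dispensed with.

\begin{proposition}\label{Prop1}
Fix $t\in(0,1)$ and $\lambda>0$. Let $\{B_n\}$ be any sequence of processes,
Gaussian or not, that satisfies \eqref{ei} for some $0<\nu<1/2$. If
$\widetilde B_n=B_n$, then \eqref{qo} fails for every $1/4\leq\eta<1/2$, and
\eqref{qi} fails for every $0<\eta<1/2$.
\end{proposition}

\begin{remark}
Theorem~1 of \cite{Necir26} asserts \eqref{eo} and \eqref{ei} for $\nu<1/4$
with a common bridge $B_n$, and \eqref{qi} for $\eta<1/2$ with an auxiliary
process distributed as a bridge increment. It also asserts \eqref{qo} for
$\eta<1/2$ with the same $B_n$ as in \eqref{ei}. Theorem~\ref{Theo1} contains
all of this, with one exception: for $1/4\leq\eta<1/2$, our bridge in
\eqref{qo} is $\widetilde B_n$ rather than $B_n$. By Proposition~\ref{Prop1},
the original assertion is false on exactly that range. The gap is in Step~1 of
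\cite[Section~3.2]{Necir26}, where the pasted bridge is treated as if it were
the bridge of the joint construction of \cite{CsCsHM86}.
\end{remark}

\begin{remark}
The proof gives more than is stated. Estimate \eqref{master} below covers
increments on both sides of $t$ and has no lower cutoff. Apart from numerical
constants, nothing changes if $\{0,t,1\}$ is replaced by a larger finite set,
so one bridge can serve finitely many endpoints.
\end{remark}

\section{Application to Randomly Censored Tails}\label{Sec2}

\noindent The application in \cite[Section~2]{Necir26} uses only \eqref{eo} and
\eqref{ei}. It is therefore unaffected by Proposition~\ref{Prop1}, and it now
extends to all $\nu<1/2$.

\smallskip\noindent Let $X$ and $Y$ be independent nonnegative variables with
continuous distribution functions. Let $(Z_j,\delta_j)$, $j\geq1$, be
independent copies of $(Z,\delta):=(\min(X,Y),\mathbb I\{X\leq Y\})$, and
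suppose that $\theta:=\PP\{\delta=1\}\in(0,1)$. For $i=0,1$, put
$\overline H^{(i)}(v):=\PP\{Z>v,\delta=i\}$ and
\[
\mathbb H_n^{(i)}(v):=\frac1{\sqrt n}\sum_{j=1}^n
\Bigl(\mathbb I\{Z_j>v,\delta_j=i\}-\overline H^{(i)}(v)\Bigr).
\]
By \cite{EnKo92,DeEn96}, the variables
\[
U_j:=\delta_j\{\theta-\overline H^{(1)}(Z_j)\}
+(1-\delta_j)\{1-\overline H^{(0)}(Z_j)\}
\]
are i.i.d.\ uniform, and their empirical process satisfies, almost surely,
\[
\mathbb H_n^{(0)}(v)=-\alpha_n\bigl(1-\overline H^{(0)}(v)\bigr),\qquad
\mathbb H_n^{(1)}(v)=\alpha_n\bigl(\overline H^{(1)}(v);\theta\bigr).
\]
Take $t=\theta$ in Theorem~\ref{Theo1}, and define $\mathbb G_n^{(0)}$ and
$\mathbb G_n^{(1)}$ by these two formulas with $B_n$ in place of $\alpha_n$.
Substitution in \eqref{eo} and \eqref{ei} gives, for $\lambda>0$ and
$0\leq\nu<1/2$,
\[
\sup_{v:\ \lambda/n\leq\overline H^{(i)}(v)<\PP\{\delta=i\}}
\frac{n^{\nu}\bigl|\mathbb H_n^{(i)}(v)-\mathbb G_n^{(i)}(v)\bigr|}
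{\{\overline H^{(i)}(v)\}^{1/2-\nu}}=\OP(1),\qquad i=0,1 .
\]

\section{Proof of Theorem~\ref{Theo1}}\label{Sec3}

\noindent We use three published results. The first two concern only the
ordinary processes.

\smallskip\noindent\textbf{(A)} \cite[Theorem~2.1 and
Corollary~2.1]{CsCsHM86}. Some probability space carries an i.i.d.\ uniform
sequence, with processes $\alpha_n'$ and $\beta_n'$, and Brownian bridges
$B_n'$ such that, for every $\lambda>0$,
\begin{equation}\label{classical}
\sup_{\lambda/n\leq u\leq1-\lambda/n}
\frac{n^{\nu}|\gamma_n'(u)-B_n'(u)|}{\{u(1-u)\}^{1/2-\nu}}=\OP(1)
\end{equation}
holds for $\gamma_n'=\beta_n'$ and all $0\leq\nu<1/2$, and for
$\gamma_n'=\alpha_n'$ and all $0\leq\nu<1/4$.

\smallskip\noindent\textbf{(B)} \cite[Theorem~2]{MvZ87}. On another such space,
\eqref{classical} holds for $\gamma_n'=\alpha_n'$, $\lambda=1$ and all
$0\leq\nu<1/2$.

\smallskip\noindent\textbf{(C)} Transfer, \cite[Theorem~6.10]{Kal02}. Let $\xi$
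and $\xi'$ be random elements with the same law, and let $\zeta'$ be a random
element of a Borel space, defined jointly with $\xi'$. There is a measurable
map $g$ such that $(\xi,g(\xi,\vartheta))$ has the law of $(\xi',\zeta')$
whenever $\vartheta$ is uniform on $[0,1]$ and independent of $\xi$.

\smallskip\noindent The proof in \cite{Necir26} also rests on (A) and (C). We
need (B) only for the new range $1/4\leq\nu<1/2$. For the original range, (A)
can be used in its place.

\subsection{A rearrangement of the unit interval}\label{Sec31}\mbox{}

\step{Step 1: Sorting the cells.}%
Fix $n$ and put $A:=\{0,t,1\}$. Say that a cell $C=((k-1)/n,k/n]$,
$1\leq k\leq n$, has \emph{level} $j\geq0$ if
\[
2^j\leq1+n\operatorname{dist}(C,A)<2^{j+1},
\]
and let $L_j$ be the union of the cells of level $j$. List the cells by
increasing level, and from left to right within each level. Let
$\varphi:(0,1]\to(0,1]$ translate the $k$th cell of the list onto
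$((k-1)/n,k/n]$.

The map $\varphi$ is a measure-preserving bijection, and it sends each nonempty
$L_j$ increasingly onto an interval. All points of $L_0\cup\cdots\cup L_j$ lie
within $2^{j+1}/n$ of one of the three points of $A$, so
\begin{equation}\label{location}
\varphi(L_j)\subset(0,\,12\cdot2^j/n].
\end{equation}

For $f:[0,1]\to\mathbb R$ with $f(0)=0$, put
$f\langle(x,y]\rangle:=f(y)-f(x)$, and extend this additively to finite unions
of such intervals. Define
\[
T_nf(u):=f\langle\varphi((0,u])\rangle,\qquad0\leq u\leq1 .
\]
In words, $T_n$ cuts the graph of $f$ into $n$ pieces and joins them in another
order. It is linear, it preserves left and right continuity, and it does not
change the values at $0$ and $1$.

\step{Step 2: A bound at the origin becomes a bound at each point of $A$.}%
Let $\rho>0$, and suppose that $|f(u)|\leq M(1+nu)^{\rho}$ on $[0,1]$. We claim
that
\begin{equation}\label{key}
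|T_nf(u)-T_nf(a)|\leq\frac{2\cdot13^{\rho}}{1-2^{-\rho}}\,
M\,(1+n|u-a|)^{\rho},\qquad a\in A,\quad0\leq u\leq1 .
\end{equation}
Let $I:=(\min(a,u),\max(a,u)]$. A cell that meets $I$ is at distance at most
$|u-a|$ from $A$. Hence $I\cap L_j$ is empty unless $2^j\leq1+n|u-a|$. Since
$\varphi$ sends $L_j$ increasingly onto an interval, each nonempty
$\varphi(I\cap L_j)$ is a \emph{single} interval $(x,y]$. By \eqref{location},
$1+nx\leq1+ny\leq13\cdot2^j$. Therefore
\[
|T_nf(u)-T_nf(a)|
=\Bigl|\sum_jf\langle\varphi(I\cap L_j)\rangle\Bigr|
\leq\sum_{j:\ 2^j\leq1+n|u-a|}2M(13\cdot2^j)^{\rho},
\]
and summing the geometric series gives \eqref{key}.

\step{Step 3: Invariance of the three laws.}%
The process $T_n\alpha_n$ is the empirical process of
$\varphi^{-1}(U_1),\ldots,\varphi^{-1}(U_n)$, which are again i.i.d.\ uniform.
So it has the law of $\alpha_n$.

In terms of the spacings $S_k:=U_{k:n}-U_{k-1:n}$, we have
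$\beta_n(u)=\sqrt n\{u-\sum_{k\leq\lceil nu\rceil}S_k\}$. The process
$T_n\beta_n$ is given by the same formula after a fixed permutation of
$S_1,\ldots,S_n$. Uniform spacings are exchangeable, so $T_n\beta_n$ has the
law of $\beta_n$.

If $B$ is a Brownian bridge, then $T_nB$ is continuous, centered and Gaussian.
The covariance of $B\langle E\rangle$ and $B\langle E'\rangle$ is
$\operatorname{Leb}(E\cap E')-\operatorname{Leb}(E)\operatorname{Leb}(E')$,
which is unchanged by $\varphi$. So $T_nB$ is a Brownian bridge.

\subsection{The empirical and quantile processes and their increments}\mbox{}

\step{Step 1: Construction of the bridges.}%
Let $\gamma_n$ stand for $\alpha_n$ or $\beta_n$. Take the pair
$(\gamma_n',B_n')$ from (B) in the first case and from (A) in the second. We
have just seen that $T_n\gamma_n'$ has the law of $\gamma_n$ and that $T_nB_n'$
is a Brownian bridge. By (C), the space $\Omega_0\times[0,1]$ carries Brownian
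bridges $\Gamma_n$ such that, for each $n$,
\begin{equation}\label{transfer}
(\gamma_n,\Gamma_n)\overset{d}{=}(T_n\gamma_n',T_nB_n').
\end{equation}
Set $B_n:=\Gamma_n$ when $\gamma_n=\alpha_n$, and $\widetilde B_n:=\Gamma_n$
when $\gamma_n=\beta_n$. The parameters $\lambda$, $\nu$ and $\eta$ have played
no role. In \eqref{transfer} the laws are taken on
$\mathbb R^{[0,1]}\times C[0,1]$. This suffices, because one-sided continuity
reduces the suprema below to countable ones.

\step{Step 2: The coupling error.}%
Let $0\leq\nu<1/2$ and $\rho:=1/2-\nu$, so that
$n^{\nu}/s^{1/2-\nu}=\sqrt n/(ns)^{\rho}$. In the quantile case, read $\eta$
for $\nu$. Put $f_n:=\sqrt n(\gamma_n'-B_n')$. Then
\begin{equation}\label{origin}
\sup_{0\leq u\leq1}\frac{|f_n(u)|}{(1+nu)^{\rho}}=\OP(1).
\end{equation}
On $[1/n,1-1/n]$, this follows from \eqref{classical}. On the remaining set
$J:=[0,1/n)\cup(1-1/n,1]$, we even have $\sup_J|f_n|=\OP(1)$. Indeed, for any
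uniform sample and $u\in J$,
\[
\sqrt n|\alpha_n(u)|\leq1+\#\{i\leq n:U_i\in J\},\qquad
\sqrt n|\beta_n(u)|\leq1+nU_{1:n}+n(1-U_{n:n}),
\]
and both bounds have mean at most $3$. Also $\sqrt n\sup_J|B_n'|=\OP(1)$, by
Brownian scaling in the representation $W(u)-uW(1)$ and the symmetry
$u\mapsto1-u$.

Now put $D_n:=\sqrt n(\gamma_n-\Gamma_n)$. By \eqref{transfer}, it has the law
of $T_nf_n$. Hence \eqref{origin} and \eqref{key} give
\begin{equation}\label{master}
\max_{a\in\{0,t,1\}}\ \sup_{0\leq u\leq1}
\frac{|D_n(u)-D_n(a)|}{(1+n|u-a|)^{\rho}}=\OP(1).
\end{equation}

\step{Step 3: Completion of the proof.}%
Take $a=t$ and $u=t-s$ in \eqref{master}. For $s\geq\lambda/n$ we have
$1+ns\leq(1+1/\lambda)ns$, and \eqref{ei} and \eqref{qi} follow.

For $\lambda/n\leq u\leq1-\lambda/n$, take for $a$ the nearer of $0$ and $1$.
Then $1+n|u-a|\leq2(1+1/\lambda)\,nu(1-u)$. Since $D_n(0)=0$ and
$D_n(1)\overset{d}{=}f_n(1)=\OP(1)$, we obtain \eqref{eo} and \eqref{qo}.

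Finally, subtracting the two estimates in (A) gives, for $\nu<1/4$,
\[
\sup_{\lambda/n\leq u\leq1-\lambda/n}
\frac{n^{\nu}|\alpha_n(u)-\beta_n(u)|}{\{u(1-u)\}^{1/2-\nu}}=\OP(1).
\]
This statement depends only on the law of the sample, so it holds on
$\Omega_0$. By the triangle inequality, $B_n$ and $\widetilde B_n$ may be
interchanged in \eqref{eo} and \eqref{qo} for exponents below $1/4$.
Theorem~\ref{Theo1} is proved.\qed

\section{Proof of Proposition~\ref{Prop1}}\label{Sec4}

\noindent This section is not needed for Theorem~\ref{Theo1}. The obstruction
comes from the Bahadur--Kiefer process $R_n:=\alpha_n-\beta_n$, which has order
$n^{-1/4}$ at a fixed point \cite{Kiefer67}. Deheuvels \cite{Deh97} showed that
the local empirical and quantile processes can behave differently at an
interior point. We need only the following elementary form of this phenomenon:
near $t$, the process $R_n$ acquires a fresh fluctuation of order $n^{-1/4}$
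over each distance of order $n^{-1/2}$.

\smallskip\noindent Suppose that $B_n$ satisfies \eqref{ei} with $\nu>0$.
Suppose also that $\widetilde B_n=B_n$ satisfies either \eqref{qo} with
$\eta\geq1/4$ or \eqref{qi} with $\eta>0$. Fix an integer $K\geq1$, let $n$ be
large, and put
\[
h:=n^{-1/2},\qquad u_i:=t-3(K+1-i)h,\qquad0\leq i\leq K .
\]
For a constant $M$ chosen below and $1\leq i\leq K$, define the events
\[
E_i:=\{1<\beta_n(u_i)<2\},\qquad
F_i:=\{|R_n(u_i)-R_n(u_{i-1})|\leq Mn^{-1/4}\}.
\]
Let $G_i:=\bigcap_{1\leq l\leq i}(E_l\cap F_l)$, with $G_0$ the sure event.

\step{Step 1: A lower bound for $\PP(G_K)$.}%
By \eqref{ei}, the increments of $\alpha_n-B_n$ between the points $u_i$ are
$\OP(n^{-\nu}h^{1/2-\nu})=o_{\PP}(n^{-1/4})$. Under \eqref{qi}, the same is
true of $\beta_n-B_n$, and we put $Q_n:=0$. Under \eqref{qo}, let $Q_n$ be the
supremum appearing there, so that $|\beta_n(u_i)-B_n(u_i)|\leq Q_nn^{-1/4}$. In
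both cases,
\[
\max_{1\leq i\leq K}n^{1/4}|R_n(u_i)-R_n(u_{i-1})|\leq2Q_n+o_{\PP}(1),
\]
where $Q_n=\OP(1)$ does not depend on $K$.

By (A) and the continuity of the Brownian bridge, the vector
$(\beta_n(u_1),\ldots,\beta_n(u_K))$ converges in law to $(N,\ldots,N)$, where
$N\sim\mathcal N(0,t(1-t))$. Thus
$\PP(E_1\cap\cdots\cap E_K)\to p:=\PP\{1<N<2\}>0$. Choose $M>1$, independently
of $K$, such that $\limsup_n\PP\{2Q_n>M-1\}\leq p/2$. Then
\begin{equation}\label{lower}
\liminf_{n\to\infty}\PP(G_K)\geq p/2\qquad\text{for every }K .
\end{equation}

\step{Step 2: An upper bound for $\PP(G_K)$.}%
Let $k_i:=\lceil nu_i\rceil$ and
$\mathcal F_i:=\sigma(U_{1:n},\ldots,U_{k_i:n})$. Then $E_i\in\mathcal F_i$,
and on $E_i$,
\[
u_{i-1}<u_i-2h<U_{k_i:n}<u_i-h .
\]
On this event the first $k_i$ order statistics therefore determine $\alpha_n$
and $\beta_n$ at $u_0,\ldots,u_{i-1}$. In particular,
$G_{i-1}\cap E_i\in\mathcal F_i$.

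Given $\mathcal F_i$, the remaining order statistics are those of $n-k_i$
independent uniform variables on $(U_{k_i:n},1)$. So on $E_i$, the count
$n\mathbb U_n(u_i)-k_i$ is conditionally binomial, with $n-k_i\geq n(1-t)$
trials and success probability between $h$ and $2h/(1-t)$. For large $n$, its
variance is at least $(1-t)\sqrt n/2$. The event $F_i$ confines this count to
an $\mathcal F_i$-measurable interval of length $2Mn^{1/4}$.

Put $q:=\Phi\bigl(M\sqrt{2/(1-t)}\bigr)<1$, where $\Phi$ is the standard normal
distribution function. By the Berry--Esseen theorem, for all large $n$,
\[
\PP(F_i\mid\mathcal F_i)\leq2q-1+O(n^{-1/4})\leq q\qquad\text{on }E_i,
\]
where the constant in the $O$-term depends only on $t$. Hence
$\PP(G_i)\leq q\,\PP(G_{i-1})$, and so $\PP(G_K)\leq q^K$. Since $q$ does not
depend on $K$, this contradicts \eqref{lower} when $K$ is large.\qed

\end{document}
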